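# The Computational Price of Robustness in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based regression can match the error rate of Lasso even under Cauchy errors. For a general bounded design with a restricted eigenvalue condition, however, the known guarantee stops when the sparsity $q$ reaches about $\sqrt n$. We show that this limit is computational. A tuning-free but nonconvex estimator attains the Lasso rate up to nearly linear sparsity, with no moment condition. Under the bipartite planted clique conjecture, no polynomial-time estimator attains it when $q=n^a$, $1/2<a<1$, and the errors are i.i.d. Student variables with $\nu<2$ degrees of freedom. This holds even though the error law is known and nothing is contaminated. For prediction over an $L_1$ ball of radius $R$, our reduction gives the exact polynomial-time exponent: the squared error is $R^{2-\nu/2}/\sqrt n$, whereas $R/\sqrt n$ is attainable with unlimited computation. For exactly sparse coefficients, we prove a statistical query lower bound that matches penalized Huber regression. With Cauchy errors it is $q^3/n^2$, in place of $q/n$.

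KEY WORDS: Computational lower bound, Heavy-tailed error, High dimension, Linear regression, Planted clique, Robustness.

## 1 Introduction

We study the linear model
$$Y=X\beta_0+\epsilon, \tag{1}$$
in which $X$ is a fixed $n\times p$ matrix with bounded entries, $p\ge n$, and the errors are independent and identically distributed. Suppose that $\beta_0$ has $q$ nonzero coordinates and that $X$ satisfies a restricted eigenvalue condition. If the errors have finite variance, Lasso has squared $L_2$ error of order $q\log p/n$ (Bickel et al., 2009; Bühlmann and van de Geer, 2011). A basic aim of robust regression is to keep this near-oracle rate, under the same design conditions and at a similar computational cost, when the errors are heavy-tailed.

Wang et al. (2020) came close to this aim. Their Rank Lasso is a linear program with a simulated tuning parameter, and it has the near-oracle rate without any moment assumption. Their condition (C3), however, asks the density of $\epsilon_1-\epsilon_2$ to exceed a constant on an interval of length $2q\sqrt{\log p/n}$. Since a density integrates to one, this forces $q^2\log p=O(n)$. Lasso has no such restriction. Two questions follow.

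The first is whether the near-oracle rate is attainable at all for larger $q$. Existing results in that range add a condition that keeps $X\gamma$ from concentrating on a few observations. Examples are restricted nonlinearity (Belloni and Chernozhukov, 2011), sub-Gaussian designs (Alquier et al., 2019) and well-spreadness (d'Orsi et al., 2021). For incoherent measurements with random gross errors, Li (2013) and Nguyen and Tran (2013) instead assume that the coefficients have random signs.

The second is whether the rate is attainable in polynomial time. The lower bounds we know of rely on other sources of difficulty. Zhang et al. (2014), Buhai et al. (2024), Kelner et al. (2024) and Gupte et al. (2024) use ill-conditioned designs. Brennan and Bresler (2020), whose work is closest to ours in technique, let an adversary corrupt covariate-response pairs. Diakonikolas et al. (2026) let the outlying responses depend on the covariates, and Diakonikolas et al. (2025) let the fraction of clean responses vanish. None of these covers model (1) with a restricted eigenvalue condition and a fixed error law.

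This paper answers both questions.

- The near-oracle rate is attainable whenever $q\log^6p=o(n)$. The estimator needs no moments or symmetry, and its two thresholds can be simulated (Theorem 1).
- Under the bipartite planted clique conjecture, every polynomial-time estimator loses a power of $n$ when $q=n^a$, $1/2<a<1$, and the errors are $t_\nu$ with $\nu<2$ (Theorem 3). Thus the exponent $1/2$ implicit in Wang et al. (2020) cannot be raised by another loss, another penalty or a second stage.
- Huber regression has the best possible polynomial-time exponent for prediction over $L_1$ balls, under the same conjecture. For exactly sparse coefficients, no statistical query algorithm with polynomially many queries improves on its exponent (Theorems 2–4).

The mechanism is simple. The design conditions allow $X\beta_0$ to be concentrated on about $n/q$ observations, as in the uncertainty principle of Donoho and Stark (1989). Under light tails these observations stand out. Under heavy tails they sit among many unrelated outliers, and can be recognized only through a pattern shared by their covariates. When $q\gg\sqrt n$, there may be so few of them that finding this pattern is a planted clique problem.

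Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 specializes them to Cauchy errors, and Section 5 concludes. All proofs are in the Appendix.

## 2 The methodology

### 2.1 Background

Write $x_i^T$ for the $i$th row of $X$, $\bar x$ for the average row, and $X_c$ for the matrix with rows $(x_i-\bar x)^T$. Let $\|v\|_n^2=n^{-1}\|v\|_2^2$ and $L=\log p$. Fix any constant $\bar c\ge4$, and let
$$\Gamma=\{\gamma\in\mathbb R^p:\|\gamma\|_1\le\bar c\sqrt q\,\|\gamma\|_2\}.$$
For suitable $\bar c$, this set contains the cone used by Wang et al. (2020). In the following conditions, $b_1,b_2,b_3$ are positive constants.

**(C1)** $|x_{ij}|\le b_1$ for all $i,j$.

**(C2)** $\|X_c\gamma\|_n^2\ge b_2\|\gamma\|_2^2$ for all $\gamma\in\Gamma$.

**(C3)** The errors have a density that is at least $b_3$ on $[\mu_0-1,\mu_0+1]$, where $\mu_0$ is their median.

The upper bounds concern two classical settings.

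**(S1)** *Sparse estimation.* Conditions (C1) and (C2) hold, $\|\beta_0\|_0\le q$, and $qL^6=o(n)$. The loss is $\|\widehat\beta-\beta_0\|_2^2$.

**(S2)** *Prediction over an $L_1$ ball.* Condition (C1) holds, $\|\beta_0\|_1\le R$ with $R\ge1$, and $RL^6=o(\sqrt n)$. The loss is $\|X_c(\widehat\beta-\beta_0)\|_n^2$.

With finite error variance, Lasso has loss $O_P(qL/n)$ in (S1) and $O_P(R\sqrt{L/n})$ in (S2). These rates are our benchmarks.

### 2.2 A tuning-free estimator

Let $\widetilde x_i=(1,(x_i-\bar x)^T)^T$, and let $\widetilde X$ have rows $\widetilde x_i^T$. For $s\in\{-1,1\}^n$, define
$$S_1(s)=\Big\|\frac1n\sum_is_i\widetilde x_i\Big\|_\infty,\qquad
S_2(s)=\sup_{\gamma:\widetilde X\gamma\ne0}\frac{\big|n^{-1}\sum_is_i(\widetilde x_i^T\gamma)|\widetilde x_i^T\gamma|\big|}{\|\gamma\|_1\|\widetilde X\gamma\|_n}.$$
Fix $\alpha_0\in(0,1)$. Let $\lambda_j^*$ be the $(1-\alpha_0/2)$-quantile of $S_j(s)$ when $s$ is uniform on $\{-1,1\}^n$. Writing $\theta=(\mu,\beta^T)^T$, define $\widehat\beta$ by
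$$\min_{\theta,\,s}\|\beta\|_1\quad\text{subject to}\quad s_i(Y_i-\widetilde x_i^T\theta)\ge0\ \text{ for all } i,\quad S_1(s)\le\lambda_1^*,\quad S_2(s)\le\lambda_2^*. \tag{2}$$
Set $\widehat\beta=0$ if the program is infeasible.

**Remark 1.** The constraint on $S_1$ is a sign version of the Dantzig selector (Candès and Tao, 2007). The constraint on $S_2$ detects errors of fit that are concentrated on a few observations. Calibration follows the pivotal principle of Wang et al. (2020), so neither threshold depends on $q$, $R$ or the error law. The program is not convex, because $s$ is discrete.

### 2.3 Error bounds with and without computational constraints

**Theorem 1.** *Assume (C3). With probability at least $1-\alpha_0-o(1)$, the estimator (2) has loss at most $CqL/n$ in setting (S1), and at most $CR\sqrt{L/n}$ in setting (S2). The constant $C$ depends only on $b_1,b_2,b_3$.*

For a polynomial-time comparison, we use Huber's loss with a growing threshold, an idea due to Fan et al. (2017) and Sun et al. (2020). Let $\rho_M(t)=t^2/2$ for $|t|\le M$ and $\rho_M(t)=M|t|-M^2/2$ otherwise. Put
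$$H_M(\beta)=n^{-1}\sum_i\rho_M(Y_i-x_i^T\beta).$$

**Theorem 2.** *Suppose the errors are symmetric about zero and $P(|\epsilon_1|>t)\le b_4t^{-\nu}$ for all $t>0$, where $0<\nu<2$. There are constants $C_1,C_2,C$ for which the following statements hold with probability tending to one.*

*(i) In setting (S1), let $\tau=\max(1,q^2L/n)$, $M=C_1\tau^{1/\nu}$ and $\lambda=C_2M^{1-\nu/2}\sqrt{L/n}$. Every minimizer of $H_M(\beta)+\lambda\|\beta\|_1$ has loss at most $C(qL/n)\,\tau^{(2-\nu)/\nu}$.*

*(ii) In setting (S2), let $M=C_1R$. Every minimizer of $H_M(\beta)$ over $\|\beta\|_1\le R$ has loss at most $CR^{2-\nu/2}\sqrt{L/n}$.*

These bounds exceed the benchmarks when $q^2L\gg n$ or $R\gg1$. The next section shows that such an excess is unavoidable.

## 3 Computational limits for high-dimensional heavy-tailed data

### 3.1 A lower bound for all polynomial-time estimators

In the bipartite planted clique problem, one observes an $m\times p_0$ binary matrix. Under the null hypothesis, its entries are independent fair bits. Under the alternative, uniformly random sets $S$ of $k$ rows and $T$ of $q_0$ columns are chosen, and the entries in $S\times T$ are set to one. We use the following form of the conjecture in Brennan and Bresler (2020, Conjecture 2.3).

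**(H)** Fix $\vartheta>0$. Consider a sequence of sizes with $m,p_0\to\infty$ polynomially related, $k\le m^{1/2-\vartheta}$ and $q_0\le p_0^{1/2-\vartheta}$. No randomized polynomial-time test has type I and type II errors summing to at most $2/3$ for all large sizes in the sequence.

As is customary for such reductions, real arithmetic and draws from explicit univariate densities count as elementary operations. Ma and Wu (2015) discuss discretization.

**Theorem 3.** *Assume (H). Fix $0<\nu<2$, $1/2<a<1$ and $\delta>0$. Let*
$$p=n^3,\qquad q=\lfloor n^a\rfloor,\qquad R=n^{a-1/2},\qquad b_1=2,\qquad b_2=1/5,$$
*and let the errors be i.i.d. $t_\nu$. Put*
$$r_n^2=n^{-\delta}\,\frac{R^{2-\nu/2}}{\sqrt n}\ \asymp\ n^{-\delta}\,\frac qn\Big(\frac{q^2}n\Big)^{(2-\nu)/4}.$$
*There is no randomized polynomial-time estimator such that, for all large $n$,*
$$P\big(\|\widehat\beta-\beta_0\|_2^2\le r_n^2\big)\ge1/2 \tag{3}$$
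*for every $X$ satisfying (C1) and (C2) and every $\beta_0$ with $\|\beta_0\|_0\le q$ and $\|\beta_0\|_1\le R$. The same is true for the loss $\|X_c(\widehat\beta-\beta_0)\|_n^2$.*

On this class, the estimator (2) has loss $n^{a-1+o(1)}$, and so does Lasso if the errors are $t_\nu$ with $\nu>2$. The gap is therefore caused by the error tails. In setting (S2), the exponents in Theorems 2(ii) and 3 agree.

**Remark 2.** The estimator in Theorem 3 may know $\nu$, $q$ and $R$, so the obstacle is not one of tuning. Centering the design at most doubles $b_1$ and shifts the errors by a constant. The theorem therefore also applies in the convention of Wang et al. (2020), where the design is centered and the intercept is part of the error.

**Remark 3.** The proof turns bits into normal variables and then applies a linear map with compensating noise. These devices come from Ma and Wu (2015) and Brennan and Bresler (2020). The new work is the choice of the map and of the responses. They are built without knowing the clique, yet the errors must be i.i.d. $t_\nu$ and independent of a design that satisfies (C2).

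### 3.2 The exact exponent for statistical query algorithms

If the nonzero coefficients may be arbitrarily large, the exponents in Theorems 2(i) and 3 differ. We close this gap, with no conjecture, in the statistical query model of Feldman et al. (2017). There the pairs $(x_i,Y_i)$ are i.i.d., and an algorithm learns about their law by adaptively submitting functions $g(x,Y)\in[0,1]$. If $Eg=w$, a valid answer is any number within
$$\max\big\{1/n,\ \sqrt{w(1-w)/n}\big\}$$
of $w$. This is the accuracy of an average of $n$ observations.

**Theorem 4.** *Let $\nu,a,\delta,p,q$ be as in Theorem 3. There is $c>0$ such that, for every algorithm making at most $n^{c\log n}$ queries, one can choose*

- *a law for $x$ on $\{-1,1\}^p$ with mean zero and identity covariance,*
- *a $q$-sparse vector $\beta_0$, with $Y=x^T\beta_0+\epsilon$ and $\epsilon\sim t_\nu$ independent of $x$, and*
- *a rule giving valid answers,*

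*for which, with probability $1-o(1)$,*
$$\|\widehat\beta-\beta_0\|_2^2\ \ge\ n^{-\delta}\,\frac qn\Big(\frac{q^2}n\Big)^{(2-\nu)/\nu}.$$

By Lemma 2 in the Appendix, $n$ independent rows from this law satisfy (C1) and (C2) with probability tending to one. Theorems 1 and 2(i) thus apply to the same problem.

## 4 An example: Cauchy errors

Table 1 records the case $\nu=1$, for $R=n^b$ with $0<b<1/2$ and $q=n^a$ with $1/2<a<1$.

**Table 1:** Squared error under Cauchy errors, up to arbitrarily small powers of $n$

| Setting | Estimator (2) | Huber regression | Lower bound under (H) | Statistical query lower bound |
|---|---|---|---|---|
| (S1) | $q/n$ | $q^3/n^2$ | $q^{3/2}/n^{5/4}$ | $q^3/n^2$ |
| (S2) | $R/\sqrt n$ | $R^{3/2}/\sqrt n$ | $R^{3/2}/\sqrt n$ | not considered |

Consistent prediction is possible for every $b<1/2$. In polynomial time it is possible for $b<1/3$ and, under (H), impossible for $b>1/3$.

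Consistent sparse estimation is possible for every $a<1$. Huber regression achieves it for $a<2/3$, and polynomially many statistical queries cannot achieve it for $a>2/3$. Under (H), no polynomial-time estimator achieves it for $a>5/6$.

## 5 Conclusions and discussions

Under the standard design conditions for Lasso, errors with infinite variance do not worsen the statistical rate. Assuming (H), they do worsen the polynomial-time rate beyond sparsity $\sqrt n$. Some additional assumption, such as well-spreadness, is therefore needed in that range for computation, although it is not needed statistically.

Our lower bounds are worst-case over designs. The hard designs have bounded entries but are not uniformly sub-Gaussian in all directions, so there is no conflict with results for Gaussian designs. We have not derived the exponent of Theorem 4 from (H), and we do not know whether (H) can be replaced by the ordinary planted clique conjecture.

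## Appendix: Proofs of Theorems 1–4

Constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one. The first two lemmas adapt arguments of Rudelson and Vershynin (2008) and Rudelson and Zhou (2013).

**Lemma 1.** *Let $\max_i\|x_i\|_\infty\le b$ and $\mathcal T\subset\{\gamma:\|\gamma\|_1\le\rho,\ \|X\gamma\|_n\le r\}$. Let $\zeta_1,\dots,\zeta_n$ be independent mean-zero random functions with $\zeta_i(0)=0$ and $|\zeta_i(u)-\zeta_i(v)|\le|u-v|(|u|+|v|)$. Then*
$$E\sup_{\gamma\in\mathcal T}\Big|\frac1n\sum_i\zeta_i(x_i^T\gamma)\Big|\le\frac{Cb\rho rL^2}{\sqrt n}.$$

*Proof.* We may add $0$ to $\mathcal T$. Put $d(\gamma,\gamma')=\max_i|x_i^T(\gamma-\gamma')|$. An increment of the process is at most $2rd$ in absolute value. By Hoeffding's inequality, it is also sub-Gaussian with parameter $2rd/\sqrt n$.

Each $\gamma\in\mathcal T$ is the mean of a random vector that equals either zero or $\pm\rho$ times a coordinate vector. For $t\le b\rho$, Hoeffding's inequality shows that the average of $\lceil C(b\rho/t)^2\log(2n)\rceil$ independent copies is within $d$-distance $t/2$ of $\gamma$ with positive probability. Counting such averages, the logarithm of the $t$-covering number of $\mathcal T$ is at most $C(b\rho/t)^2L^2$.

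Dudley's chaining, stopped at $t_0=b\rho/\sqrt n$, now bounds the expectation by
$$Crt_0+\frac{Cr}{\sqrt n}\int_{t_0}^{b\rho}\frac{b\rho L}t\,dt\le\frac{Cb\rho rL^2}{\sqrt n}.\qquad\square$$

**Lemma 2.** *Let the rows $x_i$ be i.i.d. with mean zero, covariance $\Sigma\succeq I/4$ and $E\max_i\|x_i\|_\infty^2\le C$. If $qL^4=o(n)$, then (C2) holds with $b_2=1/5$ with high probability.*

*Proof.* On $\mathcal T=\{\gamma\in\Gamma:\gamma^T\Sigma\gamma=1\}$ we have $\|\gamma\|_1\le2\bar c\sqrt q$. Let $D=\sup_{\mathcal T}\big|\|X\gamma\|_n^2-1\big|$, which has finite mean. Symmetrize, apply Lemma 1 conditionally on $X$ with $\zeta_i(u)=\pm u^2$, and use the Cauchy–Schwarz inequality. This gives
$$ED\le C\sqrt{qL^4/n}\,(1+ED)^{1/2},$$
so $ED\to0$. Symmetrization also gives $E\|\bar x\|_\infty\le C\sqrt{L/n}$, so $\sup_{\mathcal T}|\bar x^T\gamma|\to0$ in probability. The result follows from $\|X_c\gamma\|_n^2=\|X\gamma\|_n^2-(\bar x^T\gamma)^2$. $\square$

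**Lemma 3.** *Let $f$ be the $t_\nu$ density.*

*(i) Let $M\ge1$. Suppose $|U|\le M$ and $U$ gives probability at most $2/M$ to each interval of length one. Then $Ef(y-U)\le C_\nu M^\nu f(y)$ for all $y$.*

*(ii) Fix an integer $N\ge1$. For all small $s>0$, the function*
$$f_0=\sum_{j=0}^{N-1}\frac{(-s^2/2)^j}{j!}f^{(2j)}$$
*is a density with $f/2\le f_0\le2f$. Its convolution with the centered normal law of variance $s^2$ is within $Cs^{2N}$ of $f$ in $L_1$.*

*Proof.* (i) We have $f(y)\asymp(1+|y|)^{-1-\nu}$. For $|y|\le2M$, summing over unit intervals gives $Ef(y-U)\le C/M$, while $f(y)\ge cM^{-1-\nu}$. For $|y|>2M$, we have $f(y-U)\le Cf(y)$.

(ii) Each ratio $f^{(j)}/f$ is a bounded rational function, and $\int f^{(j)}=0$ for $j\ge1$. This proves the first claim. Let $P_t$ denote convolution with the centered normal law of variance $t$. By the heat equation, the following derivative telescopes:
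$$\frac d{dt}P_t\sum_{j=0}^{N-1}\frac{(-t/2)^j}{j!}f^{(2j)}=\frac{(-t/2)^{N-1}}{2(N-1)!}P_tf^{(2N)}.$$
Integrate over $0\le t\le s^2$ and take $L_1$ norms. $\square$

### Proof of Theorem 1

Put $e_i=\epsilon_i-\mu_0$ and $\theta_0=(\mu_0+\bar x^T\beta_0,\beta_0^T)^T$, so that $Y_i=\widetilde x_i^T\theta_0+e_i$. The signs $\sigma_i=\mathrm{sign}(e_i)$ are independent and uniform. Hence $(\theta_0,\sigma)$ is feasible in (2) with probability at least $1-\alpha_0$.

We first bound the thresholds. Hoeffding's inequality gives $\lambda_1^*\le C\sqrt{L/n}$ for large $n$. In the definition of $S_2$, normalize $\|\gamma\|_1=1$, so that $\|\widetilde X\gamma\|_n\le C$. The ratio is at most $\|\widetilde X\gamma\|_n$, which handles the vectors with $\|\widetilde X\gamma\|_n\le n^{-1/2}$. Divide the other vectors into $O(L)$ dyadic shells according to $\|\widetilde X\gamma\|_n$. Lemma 1, applied on each shell with $\zeta_i(u)=\sigma_iu|u|$, gives $ES_2(\sigma)\le CL^3/\sqrt n$. Thus $\lambda_2^*=O(L^3/\sqrt n)$.

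Suppose $(\theta_0,\sigma)$ is feasible, and let $(\widehat\theta,s)$ solve (2). Put $\Delta=\widehat\theta-\theta_0$, $u_i=\widetilde x_i^T\Delta$ and
$$g_i(u)=(|u|-|e_i|)_+\,1\{ue_i>0\}.$$
The sign constraints imply $(\sigma_i-s_i)u_i\ge2g_i(u_i)$. Multiplying by $|u_i|$ gives $(\sigma_i-s_i)u_i|u_i|\ge2g_i(u_i)^2$. Both sign vectors obey the two threshold constraints, so
$$\frac1n\sum_ig_i(u_i)\le\lambda_1^*\|\Delta\|_1,\qquad\frac1n\sum_ig_i(u_i)^2\le\lambda_2^*\|\Delta\|_1\|\widetilde X\Delta\|_n. \tag{4}$$
Since $g_i(tu)\le tg_i(u)$ for $0\le t\le1$, these inequalities also hold with $t\Delta$ in place of $\Delta$.

Let $C_0$ be a large constant, and define $r$ and $\rho$ as follows.

- In (S1), take $r^2=C_0qL/n$ and $\rho=(1+2b_2^{-1/2})\sqrt q\,r$.
- In (S2), take $r^2=C_0R\sqrt{L/n}$ and $\rho=3R$.

Suppose $\|\widetilde X\Delta\|_n>r$, and scale $\Delta$ to a vector $\gamma$ with $\|\widetilde X\gamma\|_n=r$. We claim that $\|\gamma\|_1\le\rho$. The intercept of $\gamma$ is at most $r$ in absolute value, because $X_c$ is centered. Also, $\|\widehat\beta\|_1\le\|\beta_0\|_1$. In (S1), this gives $\|\widehat\beta-\beta_0\|_1\le2\sqrt q\|\widehat\beta-\beta_0\|_2$, and the claim follows from (C2). In (S2), it gives $\|\gamma\|_1\le r+2R\le3R$ for large $n$.

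By (C3), $Eg_i(u)\ge b_3u^2/2$ for $|u|\le1$. For $|u|\ge1$,
$$Eg_i(u)^2\ge b_3\int_0^1(|u|-t)^2dt\ge b_3u^2/3.$$
Therefore $E\{g_i(u)+g_i(u)^2\}\ge b_3u^2/3$ for every $u$.

Now consider the set $\{\gamma:\|\gamma\|_1\le\rho,\ \|\widetilde X\gamma\|_n\le r\}$. The functions $g_i$ are 1-Lipschitz and vanish at zero. By symmetrization, contraction and the bounded difference inequality, $n^{-1}\sum_ig_i(\widetilde x_i^T\gamma)$ is uniformly within $C\rho\sqrt{L/n}$ of its mean with high probability. Lemma 1, with $\zeta_i=(g_i^2-Eg_i^2)/2$, gives the corresponding bound $\rho rL^3/\sqrt n$ for the squares. Combining these bounds with (4),
$$b_3r^2/3\le C\rho\sqrt{L/n}+O(\rho rL^3/\sqrt n).$$
In both settings the last term is $o(r^2)$, and the preceding term is at most $b_3r^2/6$ if $C_0$ is large. This is a contradiction. Hence $\|X_c(\widehat\beta-\beta_0)\|_n\le r$. In (S1), condition (C2) converts this into the stated $L_2$ bound. $\square$

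### Proof of Theorem 2

Use $\lambda=C_2M^{1-\nu/2}\sqrt{L/n}$ in both parts. The variables $\rho_M'(\epsilon_i)$ have mean zero, are bounded by $M$, and have variance at most $CM^{2-\nu}$. In both parts $M^\nu L/n\to0$. By Bernstein's inequality, $\|\nabla H_M(\beta_0)\|_\infty\le\lambda/2$ with high probability, for a constant $C_2$ that does not depend on $C_1$.

Take $C_1$ so large that $P(|\epsilon_i|\le M/2)\ge3/4$. Apply Lemma 1 with $r=1$, $\rho=\sqrt n/L^3$, and $\zeta_i(u)$ the centered version of $u^2\,1\{|\epsilon_i|\le M/2\}$. By homogeneity, with high probability,
$$\frac1n\sum_i(x_i^T\gamma)^2\,1\{|\epsilon_i|\le M/2\}\ge\frac12\|X\gamma\|_n^2\quad\text{whenever}\quad\|X\gamma\|_n\ge\frac{L^3\|\gamma\|_1}{\sqrt n}. \tag{5}$$
Let $D(\gamma)=H_M(\beta_0+\gamma)-H_M(\beta_0)-\gamma^T\nabla H_M(\beta_0)\ge0$. If $\|\gamma\|_1\le M/(2b_1)$, the observations counted in (5) remain in the quadratic part of the loss. If $\gamma$ also meets the condition in (5), it follows that $D(\gamma)\ge\|X\gamma\|_n^2/4$. Write $\Delta=\widehat\beta-\beta_0$.

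(i) Let $A$ be the support of $\beta_0$. Put $\gamma=t\Delta$, where $t$ is the largest number in $(0,1]$ with $\|\gamma\|_1\le M/(2b_1)$. By convexity, the penalized objective at $\beta_0+\gamma$ is no larger than at $\beta_0$. Hence
$$0\le D(\gamma)\le\tfrac\lambda2\big(3\|\gamma_A\|_1-\|\gamma_{A^c}\|_1\big).$$
Thus $\|\gamma\|_1\le4\sqrt q\|\gamma\|_2$. By (C2) and $qL^6=o(n)$, the condition in (5) holds. We obtain $\|\gamma\|_2\le6\lambda\sqrt q/b_2$, and so
$$\|\gamma\|_1\le24\lambda q/b_2\le24C_2C_1^{-\nu/2}M/b_2.$$
For large $C_1$, this is less than $M/(2b_1)$. Therefore $t=1$ and $\|\Delta\|_2^2\le36\lambda^2q/b_2^2$, as required.

(ii) Here $\|\Delta\|_1\le2R\le M/(2b_1)$ and $D(\Delta)\le\lambda R$. By (5), either $\|X\Delta\|_n^2\le4R^2L^6/n$ or $\|X\Delta\|_n^2\le4\lambda R$. Both bounds are $O(R^{2-\nu/2}\sqrt{L/n})$, and $\|X_c\Delta\|_n\le\|X\Delta\|_n$. $\square$

### Proof of Theorem 3

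Suppose that a polynomial-time estimator satisfies (3). We use it to contradict (H).

**Step 1: Parameters.** Fix $0<\vartheta<\min\{\delta/3,\ a-1/2,\ (1-a)/2\}$, and let $\omega=\log n$. With $C_\nu$ from Lemma 3, set
$$M=Rn^{-\vartheta},\qquad m=\Big\lfloor\frac n{8C_\nu M^\nu}\Big\rfloor,\qquad k=\lfloor m^{1/2-\vartheta}\rfloor,$$
$$d=2\lceil\omega^2\rceil,\qquad q_0=\Big\lfloor\frac q{2d}\Big\rfloor,\qquad p_0=n^2.$$
Since $\nu(a-1/2)<1$, each of $m,k,q_0$ grows at least as a positive power of $n$. These sizes fall under (H). Moreover,
$$M^2k/n\ge cn^{-3\vartheta}R^{2-\nu/2}/\sqrt n,\qquad\text{so}\qquad r_n^2=o(M^2k/n). \tag{6}$$
Define also
$$\ell=\omega^{-2}\sqrt{q_0/n},\qquad\kappa=\frac M{\ell\sqrt n},\qquad s^2=\kappa^2(1+\ell^{-2}),\qquad\eta=\frac mn,\qquad\pi=\frac kn.$$
Then $s=n^{-\vartheta+o(1)}$. Take $f_0$ from Lemma 3(ii), with $N$ so large that $ns^{2N}\to0$. Let $f_M$ be the convolution of $f_0$ with the uniform law on $[-M,M]$. Lemma 3 gives $f_M\le4C_\nu M^\nu f_0$, and hence $\eta f_M\le f_0$.

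**Step 2: Construction of the data.** Let $B$ be the observed $m\times p_0$ binary matrix, and let $\phi$ be the standard normal density. Independently replace each one in $B$ by a draw from $\phi(t-1/\omega)$. Replace each zero by a draw from the density proportional to $\{2\phi(t)-\phi(t-1/\omega)\}_+$. Call the result $W$.

The discarded negative part is supported on $t>\omega\log2$ and has mass at most $e^{-c\omega^2}$. So, under the alternative and given $(S,T)$, the law of $W$ is within $o(1)$ in total variation of that of
$$\omega^{-1}1_S1_T^T+G_0,$$
where $G_0$ has independent standard normal entries and $1_S,1_T$ are indicator vectors.

For $i=1,\dots,n$, draw independently
$$Z_i\sim\mathrm{Unif}\{-1,1\}^m,\qquad z_i\sim N(0,1),\qquad h_i\sim\mathrm{Unif}[-1,1],\qquad j_i\sim\mathrm{Unif}\{1,\dots,n\}.$$
Put $J_i=1\{j_i\le m\}$. Given these variables, draw $e_i$ from $f_0$ if $J_i=1$, and from $(f_0-\eta f_M)/(1-\eta)$ if $J_i=0$. Then $e_i+Mh_iJ_i$ has density $f_0$. Define the responses by
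$$Y_i=\kappa(\ell+\ell^{-1})z_i+e_i+Mh_iJ_i. \tag{7}$$

Fix $j_0\in\{1,\dots,m\}$. Step 5 will try every value. Let $A$ be the $n\times m$ matrix with entries
$$A_{ij}=\frac1\omega\Big(\frac{Z_{ij}}{\sqrt n}+\frac{z_i\,1\{j=j_0\}}{\sqrt n}+h_i\,1\{j=j_i\}\Big).$$
The first two matrices in parentheses have operator norm $O_P(1)$. The third has at most one nonzero entry in each row. Its column counts are $\mathrm{Binomial}(n,1/n)$, so its norm is at most $\sqrt\omega$ with high probability. Thus $\|A\|_{\rm op}\le1$ with high probability. If this fails, abandon the current $j_0$.

Let $Z$ have rows $Z_i^T$, and let $G'$ be a new $n\times p_0$ standard normal matrix. Form the preliminary design
$$X^\circ=\big[\,Z,\ \ AW+(I-AA^T)^{1/2}G'\,\big].$$

**Step 3: The data follow model (1).** Work under the alternative, condition on $(S,T)$, and suppose $j_0\in S$. Put $I_i=1\{j_i\in S\}$. Given the variables drawn for the $n$ rows, the matrix $AG_0+(I-AA^T)^{1/2}G'$ has independent standard normal entries. Up to $o(1)$ in total variation, the pairs $(x_i^\circ,Y_i)$ are therefore i.i.d., with $Y_i$ as in (7) and
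$$x_i^\circ=\Big(Z_i,\ \ G_i+\frac\ell{\sqrt{q_0}}\big(Z_i^T1_S+z_i+\sqrt n\,h_iI_i\big)1_T\Big). \tag{8}$$
Here $G_i$ is a standard normal vector independent of the other variables. Define
$$\beta^\circ=\Big(-\frac M{\sqrt n}1_S,\ \ \frac\kappa{\sqrt{q_0}}1_T\Big),\qquad N_i=\frac{G_i^T1_T}{\sqrt{q_0}}.$$
Since $\kappa\ell=M/\sqrt n$, the terms containing $Z_i$ cancel, and
$$x_i^{\circ T}\beta^\circ=\kappa(N_i+\ell z_i)+Mh_iI_i.$$
Consequently $Y_i-x_i^{\circ T}\beta^\circ=g_i+e_i'$, where
$$g_i=\kappa(z_i/\ell-N_i),\qquad e_i'=e_i+Mh_i(J_i-I_i).$$

The variable $g_i$ is normal with variance $s^2$. It is jointly normal with $G_i+\ell z_i1_T/\sqrt{q_0}$ and uncorrelated with every coordinate of that vector. Hence $g_i$ is independent of $(x_i^\circ,e_i')$.

Next condition on $(Z_i,G_i,z_i,I_i,h_iI_i)$, which determines $x_i^\circ$ and $g_i$. If $I_i=1$, then $e_i'=e_i$ has density $f_0$. If $I_i=0$, then $e_i'=e_i+Mh_iJ_i$. The last sum has density $f_0$ unconditionally and density $f_M$ given $I_i=1$. Its density given $I_i=0$ is therefore
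$$f_1=(f_0-\pi f_M)/(1-\pi).$$
Using $f_M\le f_0/\eta$, we obtain
$$n\,\mathrm{KL}(f_1,f_0)\le\frac{n\pi^2}{(1-\pi)^2}\int\frac{(f_M-f_0)^2}{f_0}\le\frac{4n\pi^2}\eta=\frac{4k^2}m\to0.$$
By Pinsker's inequality, at a cost of $o(1)$ in total variation, we may replace all the $e_i'$ by i.i.d. draws from $f_0$ that are independent of the design and the $g_i$. By Lemma 3(ii), a further cost of $Cns^{2N}=o(1)$ replaces the sums $g_i+e_i'$ by $t_\nu$ variables.

Thus $(X^\circ,Y)$ is within $o(1)$ in total variation of model (1), with rows (8), coefficient vector $\beta^\circ$, and i.i.d. $t_\nu$ errors independent of the design.

**Step 4: The design conditions.** The row (8) has mean zero. For $\gamma=(\gamma_1,\gamma_2)$, put $t=1_T^T\gamma_2/\sqrt{q_0}$. Since $E(nh_i^2I_i)=k/3$,
$$\mathrm{Var}(x_i^{\circ T}\gamma)=\|\gamma_1+\ell t1_S\|_2^2+\|\gamma_2\|_2^2+\ell^2t^2(1+k/3).$$
The triangle inequality and $(u+v)^2\le4(u^2+v^2/3)$ give
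$$\|\gamma_1\|_2^2\le4\big\{\|\gamma_1+\ell t1_S\|_2^2+\ell^2t^2k/3\big\}.$$
The covariance of $x_i^\circ$ is therefore at least $I/4$.

To make the entries bounded, replace each entry $x$ in the second block of $X^\circ$ by the $d$ entries
$$x/\sqrt d+\sigma_1,\ \dots,\ x/\sqrt d+\sigma_d.$$
Here $\sigma$ is uniform among sign vectors with sum zero, drawn independently for each entry. Replace each corresponding coefficient $\beta_j^\circ$ by $d$ copies of $\beta_j^\circ/\sqrt d$. Finally, append columns of independent random signs, with zero coefficients, until there are $p=n^3$ columns. Call the results $X$ and $\beta_0$. Then $X\beta_0=X^\circ\beta^\circ$.

The covariance of $\sigma$ is $d/(d-1)$ times the projection orthogonal to the constant vector. So the rows of $X$ are still i.i.d. and centered, with covariance at least $I/4$. The largest squared entry of $X^\circ$ has expectation $O(\omega)$, while $d\ge2\omega^2$. Hence $E\max_i\|x_i\|_\infty^2\le C$, and (C1) holds with $b_1=2$ with high probability. Lemma 2 gives (C2). For large $n$,
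$$\|\beta_0\|_0=k+dq_0\le q,\qquad\|\beta_0\|_1=Mk/\sqrt n+M\omega^2\sqrt d\le R.$$

**Step 5: The test.** For each $j_0\le m$, construct $(X,Y)$ and run the estimator, stopping it at its polynomial time bound. Neither $S$ nor $T$ is used in constructing $(X,Y)$. Set
$$\widehat S=\{j\le m:\widehat\beta_j<-M/(2\sqrt n)\}.$$
Reject the null hypothesis if, in some run, $k/2\le|\widehat S|\le2k$ and at least $q_0$ columns of $B$ have at least 90% ones in the rows $\widehat S$.

Under the null, Hoeffding's inequality and a union bound over all sets of rows and columns bound the rejection probability by
$$(m+1)^{2k}\,p_0^{q_0}\exp(-0.16\,kq_0)\to0.$$

Under the alternative, consider a run with $j_0\in S$. By Steps 3 and 4, and by (3) applied conditionally on the design, $\|\widehat\beta-\beta_0\|_2^2\le r_n^2$ with probability at least $1/2-o(1)$. On this event, (6) gives
$$|\widehat S\,\triangle\,S|\le4nr_n^2/M^2=o(k).$$
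Every column in $T$ then meets the 90% requirement, and the test rejects. The two error probabilities sum to at most $1/2+o(1)$, contradicting (H).

**Step 6: Prediction loss.** Suppose instead that $\|X_c(\widehat\beta-\beta_0)\|_n\le r_n$ with probability at least $1/2$. Compute a minimizer $\widetilde\beta$ of $\|\beta\|_1$ subject to the convex constraint $\|X_c(\beta-\widehat\beta)\|_n\le r_n$. On that event $\beta_0$ is feasible, so $\widetilde\beta-\beta_0\in\Gamma$. By (C2), $\|\widetilde\beta-\beta_0\|_2^2\le4r_n^2/b_2$. Step 5 applies to $\widetilde\beta$ and gives the same contradiction. $\square$

### Proof of Theorem 4

We use the average correlation method of Feldman et al. (2017).

**Step 1: A family of models.** Fix $0<\vartheta<\min\{2a-1,\nu\delta/2\}$, and put
$$M=n^{(2a-1-\vartheta)/\nu},\qquad K=\lceil2/\nu\rceil,\qquad q_0=2\Big\lfloor\frac q{2K}\Big\rfloor,\qquad\pi=\frac3{q_0+2}.$$
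For large $n$, $(q_0+1)^K\ge M$. Let $T=(T_1,\dots,T_K)$ be a uniformly random sequence of disjoint subsets of $\{1,\dots,p\}$, each of size $q_0$. Define
$$\beta_T=M\sum_{l=1}^K(q_0+1)^{-l}1_{T_l}.$$

Coordinates of $x$ outside these blocks are independent random signs. Inside the blocks, there are two cases.

- With probability $1-\pi$, each block has exactly $q_0/2$ plus signs.
- With probability $\pi$, each block has an independent number of plus signs, uniform on $\{0,\dots,q_0\}$.

In both cases the plus signs are placed uniformly, and independently across blocks. Every coordinate has mean zero. Two coordinates in one block have correlation $-1/(q_0-1)$ in the first case and $1/3$ in the second. The choice of $\pi$ makes the overall covariance the identity.

In the first case, $x^T\beta_T=0$. In the second, $x^T\beta_T$ is uniform on $(q_0+1)^K$ points of $[-M,M]$ with spacing $2M(q_0+1)^{-K}$. It then satisfies the condition on $U$ in Lemma 3(i).

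**Step 2: Correlations between models.** Let $P_T$ be the law of $(x,Y)$. Let $Q$ be the law under which $x$ is uniform on $\{-1,1\}^p$ and $Y\sim t_\nu$ is independent of $x$. Write $D_T=dP_T/dQ-1$, and take inner products in $L_2(Q)$.

Consider a set $J$ of $r$ coordinates within the blocks of $T$. In the first case above, the likelihood ratio of $(x_J,Y)$ differs from one by at most $r^22^r/q_0$. Indeed, for $r\le q_0/2$, sampling without replacement writes it as a product of $r$ factors in $[1-2r/q_0,\,1+2r/q_0]$. For larger $r$, it is at most $2^r$.

In the second case, the likelihood ratio has mean one and is at most $2^rC_\nu M^\nu$ by Lemma 3(i). Its second moment obeys the same bound. Mixing the two cases, we find a constant $C_3\ge2$ such that
$$\big\|E_Q(D_T\mid x_J,Y)\big\|^2\le\frac{2r^44^r}{q_0^2}+2^{r+1}\pi^2C_\nu M^\nu\le C_3^{r+1}n^{-1-\vartheta}.$$

Now let $J$ be the intersection of the supports of $\beta_T$ and $\beta_{T'}$. Under $Q$, the variables $D_T$ and $D_{T'}$ are conditionally independent given $(x_J,Y)$. By the Cauchy–Schwarz inequality,
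$$|\langle D_T,D_{T'}\rangle|\le C_3^{|J|+1}n^{-1-\vartheta}.$$
For independent $T$ and $T'$, we also have $P(|J|\ge j)\le(q^2/p)^j\le n^{-j}$.

Put $r_0=\lfloor\vartheta\log n/(2\log C_3)\rfloor$. For any collection $\mathcal A$ with $P(T\in\mathcal A)\ge n^{-r_0/2}$, the last two bounds give
$$\big\|E(D_T\mid T\in\mathcal A)\big\|^2\le n^{-1-\vartheta}\Big\{C_3^{r_0+1}+n^{r_0}\sum_{j>r_0}C_3^{j+1}n^{-j}\Big\}=o(1/n). \tag{9}$$

**Step 3: Answering the queries.** Answer a query $g$ by $v=E_Qg$ whenever this is valid, and by $w=E_{P_T}g$ otherwise. If $v$ is invalid, then
$$\mathrm{Var}_Q(g)\le v(1-v)\le w(1-w)+|w-v|<2n(w-v)^2.$$
Also, $w-v=\langle g-v,D_T\rangle$. Let $\mathcal A$ consist of those $T$ for which $v$ is invalid and $w-v$ has a given sign. If $\mathcal A$ is nonempty, averaging over it and applying the Cauchy–Schwarz inequality shows that the left side of (9) exceeds $1/(2n)$. Hence, for large $n$ and each fixed query, $v$ is invalid with probability at most $2n^{-r_0/2}$.

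Condition on the internal randomness of the algorithm, and consider the run in which every answer is $E_Qg$. Its queries and its output $\widehat\beta$ do not depend on $T$. If it makes at most $n^{r_0/4}$ queries, it agrees with the actual run with probability $1-o(1)$. This covers $n^{c\log n}$ queries for some $c>0$.

All the vectors $\beta_T$ have the same norm. Two of them with disjoint supports cannot both lie within half that norm of $\widehat\beta$. Since independent supports intersect with probability at most $1/n$,
$$P\big(\|\widehat\beta-\beta_T\|_2\le\|\beta_T\|_2/2\big)\le n^{-1/2}.$$
Finally,
$$\|\beta_T\|_2^2\ge\frac{cM^2}q\ge c\,n^{-2\vartheta/\nu}\,\frac qn\Big(\frac{q^2}n\Big)^{(2-\nu)/\nu},$$
and $2\vartheta/\nu<\delta$. The asserted lower bound thus holds with probability $1-o(1)$ on average over $T$, and hence for some fixed $T$. $\square$
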